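# Near-Optimal Active Learning of Well-Typed Register Automata from Tree Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an algorithm that learns register automata from tree queries and equivalence queries. It applies to homogeneous theories with finitely many relations and least supports, such as equality and dense order. Suppose that the target is accepted by a well-typed automaton with $n$ locations, $t$ transitions and $r$ registers over a set $\Sigma$ of actions, and that counterexamples have length at most $m$. The algorithm makes at most $n$ equivalence queries and $O(|\Sigma|n^2+tr+n\log m)$ tree queries. The bounds stated for the $SL^*$ algorithm are $O(tr)$ and $O(t^2r+trm)$.

A variant makes $O(|\Sigma|n^2+tr)$ tree queries for dense order and $O(|\Sigma|n^2+tr\log(r+1))$ for equality, regardless of $m$. For both theories, $\Omega(|\Sigma|n^2+tr)$ tree queries are necessary unless the learner makes $\Omega(|\Sigma|n)$ equivalence queries. We also show that the bound stated for $SL^*$ fails for some of the succinct automata, not well-typed, that its equality oracle defines.

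## 1. Introduction

Behavioral models of software components are expensive to write by hand, and active automata learning [Ang87] obtains them from tests instead. When behavior depends on identifiers or time stamps, a suitable model is a *register automaton* (RA), which stores data values and compares them with later input.

Cassel, Howar, Jonsson and Steffen [CHJS16] proposed learning RAs from *tree queries*. Such a query fixes a prefix and a sequence of further actions, and asks which data values for those actions lead to acceptance. Their main theorem [CHJS16, Theorem 8.5] states that the algorithm $SL^*$ needs $O(tr)$ equivalence queries and $O(t^2r+trm)$ tree queries. Here $t$ and $r$ count the transitions and registers of the model, and $m$ bounds the length of counterexamples. We ask how many queries are really needed.

**Contribution.** An RA is *well-typed* if each location determines the relations between its register contents. For targets accepted by a well-typed RA with $n$ locations, $t$ transitions and $r$ registers, we prove the following.

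1. For homogeneous theories with finitely many relations and least supports, $n$ equivalence queries and $|\Sigma|n^2+3tr+n\lceil\log_2 2m\rceil$ tree queries suffice (Theorem 6.5). This is $O(tn+n\log m)$, the classical bound for finite automata with $t$ transitions.
2. The dependence on $m$ can be removed. This costs only a constant factor for dense order, and a factor $O(\log(r+1))$ in the term $tr$ for equality (Corollary 6.7).
3. For these two theories and $|\Sigma|\ge2$, a learner that makes at most a small constant times $|\Sigma|n$ equivalence queries needs $\Omega(|\Sigma|n^2+tr)$ tree queries (Theorem 7.2). This holds for randomized learners with arbitrary hypotheses.

The parameters in [CHJS16] refer to the canonical automaton of a tree oracle. When that automaton is well-typed, our first result improves both of their bounds. It can also be exponentially smaller than every well-typed automaton. In Section 8 we prove that, for equality, the stated bound can then fail.

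Like [CHJS16], we count queries. We do not bound running time or the number of tests needed to answer a tree query. Theories with arithmetic, and the order on the integers, are not covered.

**Related work.** The closest algorithm is $SL^\lambda$ [DFH+24], refined for equality in [FJST26]. It uses a classification tree and repairs inconsistencies between registers before submitting a hypothesis, and we adopt both ideas. Its stated bound is $O(t)$ equivalence queries, with the remaining cost measured in membership queries.

Well-typed RAs [BLP10, LTY26] correspond to nominal automata [BKL14], whose learning was initiated in [MSS+17]. For equality, Fujinami [Fuj26] obtains $O(nr)$ equivalence queries. Both [MSS+17] and [Fuj26] measure progress by growing supports and shrinking symmetry groups. We apply this measure to a single path of a classification tree.

Classification trees are due to Kearns and Vazirani [KV94], and binary search on counterexamples to Rivest and Schapire [RS93]. To remove $m$ we use the halving method [Lit88]. Other bounds independent of $m$ appear in [CF20, Zho24]. Lower bounds of order $|\Sigma|n^2$ are known for finite automata [BDGW97, KGV23], and our proof of that term uses the same kind of construction.

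**Outline.** Section 2 gives the main ideas. Sections 3 and 4 define theories and automata, and Section 5 defines queries and classification trees. Section 6 presents and analyzes the algorithm. Section 7 proves the lower bounds, Section 8 treats succinct automata, and Section 9 concludes.

## 2. Main Ideas

A suffix may be needed to separate two locations. It may also be needed to reveal a register, or to show that two registers are not interchangeable.

**Example.** Consider the language of all words $\mathsf{put}(d_1)\mathsf{put}(d_2)\mathsf{any}(d)$ with $d\in\{d_1,d_2\}$ and all words $\mathsf{put}(d_1)\mathsf{put}(d_2)\mathsf{first}(d_1)$. After $\mathsf{put}(1)\mathsf{put}(2)$, the suffix $\mathsf{any}$ accepts the values $\{1,2\}$. This reveals two registers, but is unchanged when they are swapped. The suffix $\mathsf{first}$ accepts only $1$ and breaks the symmetry. □

Our algorithm rests on three observations.

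- One query for a prefix $u$ and a suffix $\alpha v$ gives the answers for all prefixes $u\alpha(d)$ and the suffix $v$. So the suffixes that separate locations are paid for once per location and action.
- A classification tree may contain many suffixes that only reveal registers or break symmetries. However, each path contains at most $3r$ of them.
- A counterexample can be searched with a test that ranges over all symmetries still considered possible. The search then always finds a new location.

## 3. Theories and Data Languages

**Theories.** A *theory* $\langle\mathcal D,\mathcal R\rangle$ consists of an infinite domain and a set of relations on it. We assume that $\mathcal R$ is finite and contains equality. Two tuples of the same length are *indistinguishable*, written $\approx$, if they satisfy the same relations at the same positions. For each length there are finitely many $\approx$-classes.

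Let $G$ be the automorphism group of the theory. It acts on tuples, words and sets in the natural way. A function $f$ is *equivariant* if $f(gz)=gf(z)$ for all $g\in G$. A finite set $X\subseteq\mathcal D$ *supports* $z$ if every $g\in G$ that fixes $X$ pointwise also fixes $z$.

**Definition 3.1 (Admissible theory).** A theory is *admissible* if

- it is *homogeneous*: whenever $a\approx b$, there is $g\in G$ with $ga=b$, and
- it *has least supports*: every finitely supported element $z$ of a $G$-set has a least support $\operatorname{supp}(z)$. □

Equality $\langle\mathbb N,\{=\}\rangle$ and dense order $\langle\mathbb Q,\{<,=\}\rangle$ are homogeneous, and they have least supports [BKL14, Corollaries 9.4 and 9.5]. These are the two theories for which [CHJS16] gives canonicity proofs.

We fix an admissible theory. The definitions give $\operatorname{supp}(gz)=g\operatorname{supp}(z)$, and $\operatorname{supp}(f(z))\subseteq\operatorname{supp}(z)$ for equivariant $f$.

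**Data languages.** Let $\Sigma$ be a finite set of actions. A *data word* is a sequence $w=\alpha_1(d_1)\cdots\alpha_\ell(d_\ell)$ with $\alpha_i\in\Sigma$ and $d_i\in\mathcal D$. Its actions form $Acts(w)$ and its values form $Vals(w)$. A *data language* is a $G$-invariant set of data words. A *symbolic suffix* is an element of $\Sigma^*$.

## 4. Register Automata

**Definition 4.1 (Register automaton).** An RA has finitely many locations, each accepting or rejecting and each with a finite set of registers. The initial location has no registers. A transition consists of a source location, an action $\alpha(p)$, a guard, an assignment and a target location. The guard is a Boolean combination of relations over $p$ and the source registers. The assignment fills each target register from $p$ or from a source register. □

A *state* is a location together with values for its registers. We require that in every reachable state, every input symbol enables exactly one transition. A word is accepted if its run ends in an accepting location.

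**Definition 4.2 (Well-typed automaton).** An RA is *well-typed* if, for each location, all register contents with which it is reached are indistinguishable. □

Every RA can be made well-typed by recording the $\approx$-class of its registers in the location, possibly at exponential cost.

Let $\mathcal L$ be the target language, and let $\mathcal A$ be any well-typed RA that accepts it. Let $\mathcal A$ have $n$ locations, $t$ transitions and at most $r$ registers per location. The learner knows none of these numbers.

We may remove unreachable locations, unused transitions and registers that duplicate other registers. Then $|\Sigma|n\le t$. By homogeneity, a transition can be taken from every reachable state of its source location. Each location is therefore reached by a word shorter than $n$, and so $r<n$.

## 5. Tree Queries and Classification Trees

**Definition 5.1 (Queries).** A *tree query* $(u,v)$, for a data word $u$ and a symbolic suffix $v$, returns a finite description of
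$$\mathcal L[u,v]=\{Vals(z): Acts(z)=v,\ uz\in\mathcal L\}.$$
An *equivalence query* submits a hypothesis. The answer is "yes" if it accepts $\mathcal L$, and otherwise a word that it misclassifies. Learning ends with the answer "yes". □

Any correct symbolic decision tree will do as a description; it need not be canonical. In [CHJS16] a query may carry a set of suffixes. We use the stricter convention of charging for each pair $(u,v)$.

For a list $V$ of suffixes, let $\mathcal L[u,V]$ be the list of the sets $\mathcal L[u,v]$. We have
$$\mathcal L[gu,v]=g\mathcal L[u,v],\qquad \mathcal L[u\alpha(d),v]=\{z:(d,z)\in\mathcal L[u,\alpha v]\}.\tag{1}$$

**Definition 5.2 (Classification tree).** A *classification tree* is a finite rooted tree whose inner nodes are labeled by symbolic suffixes. For a node $x$, let $V(x)$ list the labels of its proper ancestors, starting at the root.

Each node $x$ carries a $G$-orbit of lists of the form $\mathcal L[u,V(x)]$. The children of $x$ carry distinct orbits, whose lists extend those of $x$. A word $u$ *passes* $x$ if $\mathcal L[u,V(x)]$ lies in the orbit of $x$. Each leaf has an *access word* that passes it, and $S$ denotes the set of access words. □

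The nodes that $u$ passes form a path from the root. If this path ends in a leaf $x$, then $u$ has the *signature*
$$\operatorname{sig}(u)=(x,\mathcal L[u,V(x)]).$$
We let $G$ act on the second component, so that $\operatorname{sig}(gu)=g\operatorname{sig}(u)$.

**Lemma 5.3.** Words that reach the same location of $\mathcal A$ pass the same nodes. In particular, there are at most $n$ leaves.

*Proof.* Let $u$ and $u'$ reach the same location. By well-typedness and homogeneity, there is $g\in G$ such that $gu$ and $u'$ reach the same state. Then $\mathcal L[u',V]=g\mathcal L[u,V]$ for every $V$. □

The next lemma uses the theorem of Cameron, Solomon and Turull [CST89] that a strictly decreasing chain of subgroups of the symmetric group on $r$ points has at most $3r/2$ steps.

**Lemma 5.4.** Let $u$ be a word, and let $V_0,V_1,\dots$ be lists of suffixes, each extending the previous one. Let $G_j$ be the stabilizer of $\mathcal L[u,V_j]$ in $G$. Then $G_{j+1}\subseteq G_j$, and the inclusion is strict for at most $3r$ indices $j$.

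*Proof.* The inclusion is clear. Let $X$ be the set of values in the registers of $\mathcal A$ after $u$, and put $X_j=\operatorname{supp}(\mathcal L[u,V_j])$. Each list is an equivariant function of the next one, and also of the state reached by $u$. Hence $X_j\subseteq X_{j+1}\subseteq X$.

Every element of $G_j$ maps $X_j$ onto itself. Therefore the permutations of $X$ that agree on $X_j$ with some element of $G_j$ form a group $P_j$. Moreover $P_{j+1}\subseteq P_j$.

Suppose that $X_j=X_{j+1}$ and $P_j=P_{j+1}$, and let $g\in G_j$. The restriction of $g$ to $X_j$ extends to an element of $P_j=P_{j+1}$. So $g$ agrees on $X_{j+1}$ with some $g'\in G_{j+1}$. Since $X_{j+1}$ supports $\mathcal L[u,V_{j+1}]$, it follows that $g\in G_{j+1}$.

Thus each strict inclusion enlarges $X_j$ or shrinks $P_j$. The former happens at most $r$ times and the latter at most $3r/2$ times. □

## 6. The $SL^G$ Algorithm

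### 6.1. Preliminaries

Let $x$ be a leaf with access word $s$. The operation $\operatorname{split}(x,v)$ turns $x$ into an inner node labeled $v$ and gives it one child. The child is a leaf with access word $s$, and it carries the orbit of the extended list of $s$.

In our trees the root is labeled $\epsilon$, and $\epsilon\in S$. Every other access word is an *extension*, that is, a word $s\alpha(d)$ with $s\in S$.

**Definition 6.1.** A tree is *closed* if every extension has a signature. A closed tree is *consistent* if, for all $s\in S$, all symbols $\alpha(d)$ and all $g\in G$ that fix $\operatorname{sig}(s)$,
$$\operatorname{sig}((gs)\alpha(d))=\operatorname{sig}(s\alpha(d)).\qquad\square$$

The left side is defined, because $(gs)\alpha(d)$ is the image under $g$ of the extension $s\alpha(g^{-1}d)$.

A closed and consistent tree defines a hypothesis $\mathcal H$. Its states are the signatures $g\operatorname{sig}(s)$ with $g\in G$ and $s\in S$, and its initial state is $\operatorname{sig}(\epsilon)$. A state is accepting if its entry for the suffix $\epsilon$ indicates membership. The transitions are
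$$\delta(g\operatorname{sig}(s),\alpha(d))=\operatorname{sig}((gs)\alpha(d)).\tag{2}$$

**Lemma 6.2.** Equation (2) defines an equivariant function. The hypothesis can be presented as a well-typed RA with one location per leaf and at most $r$ registers per location.

*Proof.* Suppose that $g\operatorname{sig}(s)=g'\operatorname{sig}(s')$. The leaves agree, so $s=s'$, and $h=g^{-1}g'$ fixes $\operatorname{sig}(s)$. Consistency gives
$$\operatorname{sig}((g's)\alpha(d))=g\operatorname{sig}((hs)\alpha(g^{-1}d))=g\operatorname{sig}(s\alpha(g^{-1}d))=\operatorname{sig}((gs)\alpha(d)).$$
Thus $\delta$ is well defined, and its equivariance follows from (2).

For $s\in S$, let the tuple $a_s$ enumerate $\operatorname{supp}(\operatorname{sig}(s))$. It has at most $r$ entries, since the register values of $\mathcal A$ after $s$ support this signature. Let location $s$ with register contents $ga_s$ represent the state $g\operatorname{sig}(s)$.

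For each $\alpha$, choose one value $d$ for each $\approx$-class of tuples $(a_s,d)$, and write $\delta(\operatorname{sig}(s),\alpha(d))=g\operatorname{sig}(s')$. By equivariance, every entry of $ga_{s'}$ occurs in $(a_s,d)$. Add a transition from $s$ to $s'$ whose guard describes the class and whose assignment selects these entries. By homogeneity and equivariance, this transition implements $\delta$ on the whole class. Location $s$ is reached only with contents in the orbit of $a_s$, so the RA is well-typed. □

### 6.2. Algorithm description

**Algorithm 1** $SL^G$

1. Start with a single leaf $x$ with access word $\epsilon$, and perform $\operatorname{split}(x,\epsilon)$.
2. While the tree is not closed, add a leaf.
3. If the tree is not consistent, perform a repair and go to step 2.
4. Submit $\mathcal H$. If the answer is "yes", return $\mathcal H$.
5. Analyze the counterexample, split the resulting leaf, and go to step 2.

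**Hypothesis construction (steps 2–3).** The learner follows $\epsilon$ and all extensions down the tree. At an inner node labeled $v$, it asks $(\epsilon,v)$ if $\epsilon$ passes the node. It asks $(s,\alpha v)$ if some $s\alpha(d)$ passes the node. No query is repeated. By (1), these answers suffice for both conditions of Definition 6.1.

If the path of an extension ends at an inner node, the learner gives that node a new leaf with this extension as access word.

Suppose that consistency fails for $s$, $g$ and $\alpha(d)$. Follow $(gs)\alpha(d)$ and $s\alpha(d)$ down from the root. They stay together while their answers are equal. Since their signatures differ, they both pass a node whose label $v$ gives different answers. By (1),
$$g\mathcal L[s,\alpha v]\ne\mathcal L[s,\alpha v].$$
The learner splits the leaf of $s$ with $\alpha v$. We call the resulting inner node a *repair node*. The new entry strictly reduces the stabilizer of the list of $s$, because $g$ fixes the old list but not the new one.

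**Counterexample analysis (step 5).** Let $w$ be a counterexample of length $\ell\le m$. Let $q_i$ be the state of $\mathcal H$ after $i$ symbols of $w$, and let $s_i$ be the access word of its leaf. Let $z_i$ be the rest of $w$, and put $v_i=Acts(z_i)$.

Call position $i$ *good* if, for every $g\in G$ with $g\operatorname{sig}(s_i)=q_i$,
$$(gs_i)z_i\in\mathcal L\iff \mathcal H\text{ accepts }w.$$
Otherwise call it *bad*. By (1), the single query $(s_i,v_i)$ decides which is the case.

Position $0$ is bad, because $s_0=\epsilon$ and $w$ is a counterexample. Position $\ell$ is good, because a signature records membership. Binary search therefore finds a bad position $i$ followed by a good one, using at most $\lceil\log_2m\rceil$ queries. The learner splits the leaf of $q_{i+1}$ with $v_{i+1}$.

All conditions above depend only on the $\approx$-classes of tuples of known length. They are finite case distinctions, and are effective for equality and dense order.

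### 6.3. Correctness and termination

**Lemma 6.3.** A node split in step 5 has at least two children once the tree is closed again.

*Proof.* Signatures in this proof refer to the tree before the split. Let $\alpha(d)$ be symbol $i+1$ of $w$. Since $i$ is bad, there is $g$ with $g\operatorname{sig}(s_i)=q_i$ such that, for $y=(gs_i)\alpha(d)$, the membership of $yz_{i+1}$ differs from the verdict of $\mathcal H$ on $w$. By (2), $\operatorname{sig}(y)=q_{i+1}$. Hence $y$ passes the node that is split.

Suppose that $y$ also passes the child created by the split. Then some $h\in G$ satisfies
$$h\operatorname{sig}(s_{i+1})=q_{i+1},\qquad h\mathcal L[s_{i+1},v_{i+1}]=\mathcal L[y,v_{i+1}].$$
So $(hs_{i+1})z_{i+1}$ and $yz_{i+1}$ have the same membership. This contradicts the goodness of $i+1$.

The extension $g^{-1}y=s_i\alpha(g^{-1}d)$ passes the same nodes as $y$. Closing the tree must therefore add a second child. □

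Call an inner node *thin* if it is not the root and has exactly one child.

**Lemma 6.4.** In a closed tree built by the algorithm, at most $n$ inner nodes are not thin. A word with a signature passes at most $3r$ thin nodes, and $\epsilon$ passes none.

*Proof.* By Lemma 5.3, at most $n-1$ nodes have two or more children. Adding the root gives the first claim.

By Lemma 6.3, every thin node is a repair node, and its only child is the one created by the repair. Let $u$ have a signature and pass such a node. Then $u$ passes the child, so its list there lies in the same orbit as the list of the access word used in the repair. By conjugation, the stabilizer of the list of $u$ strictly decreases at this node. Lemma 5.4 permits at most $3r$ such decreases. Every list of $\epsilon$ is fixed by all of $G$, so $\epsilon$ passes no thin node. □

Closed trees thus have at most $n$ leaves and depth at most $n+3r$. Every change enlarges the tree, and step 2 adds fewer than $n$ leaves in total. Hence the algorithm terminates, and it does so with a hypothesis accepted by the teacher.

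### 6.4. Complexity

**Theorem 6.5.** Let the theory be admissible. Suppose that $\mathcal L$ is accepted by a well-typed RA with $n$ locations, $t$ transitions and at most $r$ registers per location, and that counterexamples have length at most $m\ge1$. Then $SL^G$ learns $\mathcal L$ with at most $n$ equivalence queries and at most
$$|\Sigma|n^2+3tr+n\lceil\log_2 2m\rceil$$
tree queries. Its output has the least number of locations among well-typed RAs for $\mathcal L$.

*Proof.* Each counterexample adds a leaf by Lemma 6.3. So there are at most $n-1$ counterexamples and $n$ equivalence queries. The binary searches use at most $(n-1)\lceil\log_2m\rceil$ tree queries.

We count the remaining queries in the final tree. This is legitimate because nodes, labels and access words are never removed. The word $\epsilon$ accounts for at most $n$ queries by Lemma 6.4.

Fix $s\in S$ and $\alpha\in\Sigma$. Let $t_{s,\alpha}$ be the number of $\alpha$-transitions leaving the location that $s$ reaches in $\mathcal A$. By Lemma 5.3, the words $s\alpha(d)$ reach at most $t_{s,\alpha}$ leaves. By Lemma 6.4, they together pass at most $n+3rt_{s,\alpha}$ inner nodes. Each of these nodes costs one query $(s,\alpha v)$.

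Distinct access words reach distinct locations of $\mathcal A$, so $\sum_{s,\alpha}t_{s,\alpha}\le t$. Summing over $s$ and $\alpha$ gives at most $|\Sigma|n^2+3tr$ queries, and the bound follows.

Finally, the output has at most $n$ locations, and $\mathcal A$ was an arbitrary well-typed RA for $\mathcal L$. □

To remove $m$, we change only the search in step 5. Fix a binary encoding of RAs.

**Theorem 6.6.** Under the assumptions of Theorem 6.5, suppose that some RA for $\mathcal L$ has a code of length $B$. A variant of $SL^G$, which does not know $B$, makes at most $n$ equivalence queries and $O(|\Sigma|n^2+tr+B)$ tree queries.

*Proof.* Throughout the run, keep a bound $b$ and a pool of candidates. Initially $b=1$, and the pool contains all codes of length at most $b$. Whenever the pool is empty, double $b$ and refill it in the same way.

A candidate *votes* that position $i$ is good if the defining condition holds with its own language in place of $\mathcal L$. Here $\mathcal H$ and the signatures are left unchanged. Presume that $0$ is bad and $\ell$ is good. Presume that any other position is good exactly when at least half of the pool votes so.

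Choose a presumed bad position followed by a presumed good one, and test both with at most two queries. If both presumptions are right, the search is finished. Otherwise, discard the candidates that voted wrongly and try again.

A failed attempt discards at least half of the pool, so there are at most $b+1$ failures for each value of $b$. A code for $\mathcal L$ always votes correctly, so $b$ never exceeds $2B$. The whole run therefore has $O(B)$ failed attempts and at most $n-1$ successful ones. The rest of the proof of Theorem 6.5 is unchanged. □

**Corollary 6.7.** For well-typed targets, $n$ equivalence queries suffice together with $O(|\Sigma|n^2+tr)$ tree queries for dense order, and together with $O(|\Sigma|n^2+tr\log(r+1))$ tree queries for equality.

*Proof.* We encode $\mathcal A$. At each location, $p$ lies in one of at most $2r+1$ classes relative to the registers. Hence $t\le|\Sigma|n(2r+1)$, and a guard takes at most $2r+1$ bits. A target location takes $\lceil\log_2n\rceil$ bits.

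For equality, an assignment takes $O(r\log(r+1))$ bits. For dense order, name the registers in increasing order of their contents. An assignment is then determined by the guard and the set of variables that it copies, which takes $r+1$ bits.

List the transitions by source and action. It remains to check that $t(1+\log_2n)=O(|\Sigma|n^2+tr)$. This is immediate if $r\ge1+\log_2n$. Otherwise it follows from $t\le|\Sigma|n(2\log_2n+3)$. □

## 7. Lower Bounds

A tree query concerns only one sequence of actions. We use this to hide many independent parameters in the target. Write $[N]=\{1,\dots,N\}$.

**Lemma 7.1.** Let $N\ge2$, let $Y$ be finite, and let languages $\mathcal L_f$ be indexed by the functions $f:Y\to[N]$. Assume the following.

- For every action sequence there is a pair $(y,i)$ such that membership of the words with these actions depends on $f$ only through whether $f(y)=i$.
- For every pair $(y,i)$ there is a *probe* word that belongs to $\mathcal L_f$ exactly when $f(y)=i$.

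Suppose that a learner makes at most $T$ tree queries and $E$ equivalence queries in expectation, for every $f$ and every teacher. Then $T+NE\ge N|Y|/2$.

*Proof.* Draw $f$ uniformly. The teacher discloses facts about $f$ as follows.

At a tree query, it discloses whether $f(y)=i$ for the associated pair. At an equivalence query, it goes through the undetermined $y$ in a fixed order and discloses $f(y)$. It stops as soon as the hypothesis errs on a probe for the current $y$, and returns that probe. If it never stops, it has disclosed all of $f$ and gives any correct answer.

Given the disclosed facts, $f$ is uniform on a product of sets $C_y\subseteq[N]$. Let $\Phi$ be the sum of $|C_y|$ over those $y$ with $|C_y|\ge2$. Initially $\Phi=N|Y|$, and $\Phi=0$ when the answer is "yes".

A tree query affects one set, say of size $c\ge2$. If $c=2$, then $\Phi$ drops by at most $2$. If $c>2$, it drops by $c$ with probability at most $1/c$, and otherwise by at most $1$. The expected drop is at most $2$.

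A hypothesis is right on all probes for $y$ for at most one value of $f(y)$. So the teacher stops at each undetermined $y$ with probability at least $1/2$. An equivalence query therefore discloses at most two values in expectation, and the expected drop is at most $2N$.

Summing over all queries gives $N|Y|\le2T+2NE$. □

**Theorem 7.2.** Let the theory be equality or dense order. Let $k=|\Sigma|\ge2$, $n\ge2$, $1\le r\le n$ and $kn\le t\le knr$. Consider the languages accepted by well-typed RAs with at most $7n$ locations, $15t$ transitions and $2r$ registers.

Suppose that a learner, possibly randomized and with arbitrary hypotheses, learns each of them from every teacher with at most $T$ tree queries and $E$ equivalence queries in expectation. Then
$$T+nE\ge kn^2/4\qquad\text{and}\qquad T+2E\ge tr/4.$$
In particular, $E\le kn/16$ implies $T\ge\max(kn^2,tr)/8$.

*Proof.* Fix distinct actions $a,b$, and put $\Sigma'=\Sigma\setminus\{a\}$.

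*First inequality.* For $f:[n]\times\Sigma'\to[n]$, let $\mathcal L_f$ consist of the words whose actions are
$$a^{j-1}\,\gamma\,a^{f(j,\gamma)-1}\,b\qquad(j\in[n],\ \gamma\in\Sigma').$$
An automaton without registers counts $j$ upward and then counts $f(j,\gamma)$ downward. It has $2n+2$ locations and $k(2n+2)$ transitions. Lemma 7.1 with $N=n$ gives $T+nE\ge n^2(k-1)/2\ge kn^2/4$.

*Second inequality.* Put $h=\lfloor t/(kn)\rfloor\in[r]$ and $Y=[n]\times\Sigma'\times[h]\times[r]$. For $f:Y\to[2]$, a word belongs to $\mathcal L_f$ if its actions are
$$a^{2r}\;a^{j-1}\gamma\;a^{i-1}b\;a^{l-1}b\qquad\text{with }(j,\gamma,i,l)\in Y$$
and its values satisfy three conditions:

- The first $2r$ values $d_1,\dots,d_{2r}$ are distinct (for equality) or increasing (for order).
- The value carried by $\gamma$ is $d_i$.
- The last value is $d_{2l-2+f(j,\gamma,i,l)}$.

An automaton loads the $2r$ values and counts $j$. On $\gamma$, it finds $i$ by comparing $p$ with the registers. In the same transition it keeps, for each $l$, the member of the pair $(d_{2l-1},d_{2l})$ selected by $f(j,\gamma,i,l)$. It then checks $a^{i-1}b$ with a counter. Finally, it drops the first register at each further $a$, and compares the value of $b$ with the first remaining register. All violations lead to a sink.

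This RA is well-typed and has $2r+n+h+r+2\le7n$ locations. It has at most two transitions per location and action, plus $h$ for each pair $(j,\gamma)$. That is at most $14kn+knh\le15t$ transitions.

The actions of a word determine $(j,\gamma,i,l)$, and probes exist for both values of $f(j,\gamma,i,l)$. Lemma 7.1 with $N=2$ gives
$$T+2E\ge|Y|=n(k-1)hr\ge tr/4.$$
The last claim follows from the two inequalities and $kn\le tr$. □

For these theories, the stated range of $t$ covers all possible values up to a constant factor when $r\ge1$. For $k\ge112$, the condition on $E$ includes every learner that makes at most one equivalence query per location. Corollary 6.7 is then optimal up to a constant for dense order, and up to $O(\log(r+1))$ for equality.

## 8. Succinct Automata

The equality oracle of [CHJS16] lets one location serve both distinct and equal register contents. We show that the size of the resulting automata does not polynomially bound the cost of learning with hypotheses of the same form.

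Call an RA over equality *lean* if it has the following form (compare the right-invariant automata of [CHJ+15]).

- For each location and action, the guards are $p=x_i$ for $i$ in some set $I$, together with $\bigwedge_{i\in I}p\ne x_i$.
- No assignment copies a variable twice. Under the guard $p=x_i$, no assignment copies both $p$ and $x_i$.

If several equality guards hold, the one with the least index is taken. This choice is immaterial for the determinate automata of [CHJS16], in which all runs on a word agree. With the equality oracle, all hypotheses of $SL^*$ are lean.

**The languages.** Let $\Sigma=\{c,0,1\}$ and $k\ge1$. A word is *well-formed* if its actions are
$$c^{2k}\;0^{i-1}1\;c\,e_1\cdots c\,e_k\qquad(i\in[k],\ e_j\in\{0,1\}).$$
Such a word has length at most $5k$. The values carried by $0$ and $1$ are ignored.

The first $2k$ values form $k$ pairs, and $0^{i-1}1$ selects pair $i$ as the *current pair*. A round $c(p)\,e$ replaces the current pair $(x,y)$ by $(x,p)$ if $e=0$, and by $(y,p)$ if $e=1$.

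Let $\mathcal L_*$ contain the well-formed words whose final pair has equal components. For $\omega\in\{0,1\}^k$, let $\mathcal L_\omega$ contain the words of $\mathcal L_*$ with $e_1\cdots e_k\ne\omega$.

**Lemma 8.1.** A lean RA that agrees with $\mathcal L_*$ on all well-formed words has at least $2^k$ locations.

*Proof.* The *shadow* $u^\circ$ of a word $u$ follows the same transitions as $u$. At a guard $p=x_i$ it reads its own content of $x_i$, and at the other guards it reads a new value. By leanness, its registers always hold distinct values, so these transitions do form its run. Positions with equal values in $u^\circ$ also have equal values in $u$.

We claim that if the current pair of $u$ is equal, then so is that of $u^\circ$. Suppose that the pairs are $(d,d)$ and $(x,y)$ with $x\ne y$. Extend $u$ by $c(d)$, and let $p$ be the value that the shadow reads. Append $0$ if $p\ne x$, and append $1$ otherwise. The real pair is still equal, and the shadow pair is still unequal. Repeating this until the last round gives a word in $\mathcal L_*$ whose shadow is not in $\mathcal L_*$. The two words have the same verdict, a contradiction.

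For $J\subseteq[k]$, let $u_J$ load $k$ pairs, with pair $i$ equal exactly when $i\in J$. Applying the claim after each possible selection shows that $u_J^\circ$ has the same equal pairs.

Suppose that $u_J$ and $u_{J'}$ reach the same location and that $i\in J\setminus J'$. Both shadows have distinct register values. So for some $g\in G$, the words $gu_J^\circ$ and $u_{J'}^\circ$ reach the same state. Their $i$th pairs are $(d,d)$ and $(x,y)$ with $x\ne y$.

Continue both words by selecting pair $i$. If $x\ne d$, play $c(x)\,0$ in every round. Otherwise play $c(y)\,1$ once and $c(y)\,0$ thereafter. Only the second word ends up in $\mathcal L_*$, a contradiction. Hence the $2^k$ words $u_J$ reach distinct locations. □

**Lemma 8.2.** Each $\mathcal L_\omega$ is accepted by a lean RA with $O(k)$ locations, $O(k)$ transitions and $O(k)$ registers. The same bounds hold for its canonical automaton under the equality oracle of [CHJS16].

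*Proof.* The automaton $\mathcal A_\omega$ loads $2k$ values without tests and selects a pair by dropping registers. After $j$ rounds it is in one of three locations:

- $P_j$, if the letters so far agree with $\omega$. It stores the pair without knowing whether it is equal.
- $E_j$, if they disagree and the pair is equal. It stores one value.
- $N_j$, if they disagree and the pair is unequal. It stores two distinct values.

At $E_j$ and $N_j$, the automaton compares $p$ with every register. At $P_j$, it compares $p$ only with the component that the letter $1-\omega_{j+1}$ would keep. After a successful comparison it stores $p$ in place of the matching register, and otherwise it stores $p$ in addition. The next letter then determines the next location. Only $E_k$ accepts, and malformed words go to a sink. This RA is lean, has the stated size and accepts $\mathcal L_\omega$. In no reachable state do two tested registers hold the same value.

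The oracle [CHJS16, Definitions 7.2 and 7.3] builds the tree for a prefix $u$ recursively. Let $d_i$ be a value of $u$, stored in $x_i$, and let $d$ be new. The oracle introduces the guard $p=x_i$ unless the tree for $u\alpha(d_i)$ is isomorphic to the *specialization* of the tree for $u\alpha(d)$. Specialization identifies $x_i$ with the new parameter. If two guards at a node thereby coincide, it is defined only when their specialized subtrees are isomorphic.

Consider all suffixes of length at most $K$, where $|u|+K\ge5k$. We show by induction on $K$ that the tree for $u$ is the unfolding of $\mathcal A_\omega$ from the state reached by $u$, with registers of equal content identified. The case $K=0$ is immediate. For the step, we check that the guards agree.

If $\mathcal A_\omega$ does not test $d_i$, then $u\alpha(d_i)$ and $u\alpha(d)$ take the same transition. No two tested registers become equal later, so specialization merely renames variables. It yields the tree for $u\alpha(d_i)$, and no guard is introduced.

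If $\mathcal A_\omega$ tests $d_i$, a suitable next letter leads these two words to $E_j$ and $N_j$, respectively, for some $j$. Specialization identifies the two registers of $N_j$. We claim that the result is undefined or not isomorphic to the tree of $E_j$, so that the guard is introduced. For $j=k$, the verdicts differ. For $j<k$, the two equality guards of $N_j$ coincide. After the letter $0$, one leads to $E_{j+1}$ and the other to $N_{j+1}$ with its registers identified. The claim follows by downward induction on $j$.

The canonical automaton of [CHJS16, Theorem 6.3] is built from prefixes that read a new value whenever they take a guard other than an equality. These prefixes keep register values distinct. Their trees therefore depend, up to renaming, only on the location reached in $\mathcal A_\omega$. The size bounds follow. □

**Theorem 8.3.** Every deterministic learner whose hypotheses are lean and have fewer than $2^k$ locations makes at least $2^k$ queries on some $\mathcal L_\omega$. This holds with counterexamples of length at most $5k$ during the first $2^k-1$ queries.

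*Proof.* Answer the first $2^k-1$ queries according to $\mathcal L_*$. By Lemma 8.1, every hypothesis has a well-formed counterexample. Each answer concerns one action sequence, so it is correct for all $\mathcal L_\omega$ but at most one. Hence some $\mathcal L_\omega$ is consistent with all these answers, and none of them was "yes". □

This applies to $SL^*$ even if a query with a set of suffixes is counted once. The algorithm makes a tree query for each location of a hypothesis, and adds at most a constant number of suffixes per query. So $Q$ of its queries involve $O(Q^2)$ pairs $(u,v)$, and $Q=\Omega(2^{k/2})$ on some $\mathcal L_\omega$. By Lemma 8.2, the bound in [CHJS16, Theorem 8.5] would be polynomial in $k$. That theorem therefore does not hold in the generality stated.

## 9. Conclusions

Over admissible theories, well-typed register automata can be learned with one equivalence query per location and $O(|\Sigma|n^2+tr+n\log m)$ tree queries. For dense order, sufficiently large alphabets and this many equivalence queries, the tree-query complexity is $\Theta(|\Sigma|n^2+tr)$. For equality, the same is true when $n\log m=O(|\Sigma|n^2+tr)$, and a logarithmic factor remains open for longer counterexamples. It also remains open whether richer hypotheses allow efficient learning in terms of the succinct size, and whether our bounds extend to theories with arithmetic.
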